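# Sharp covariance conditions for limit laws of U-statistics based on associated random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stationary associated sequence with covariances $c_j$. We determine how fast $c_j$ must decay for the classical limit theorems for U-statistics of arbitrary degree to hold. If $c_j=O(j^{-a})$ with $a>1$, the limit theorem of rank $r$ holds for all bounded kernels of smoothness $s$ exactly when $as>r$. For kernels with jumps, such as Wilcoxon's, the central limit theorem holds if $c_j=o(j^{-3/2})$ and can fail if $c_j=O(j^{-3/2})$. Some statistical applications are given.

**Keywords:** *Associated random variables; Degenerate U-statistics; Hoeffding's decomposition; Wiener chaos; Wilcoxon statistic.*

## 1 Introduction

This paper finds the rate of covariance decay under which the limit theorems for U-statistics, degenerate or not, extend from independent to associated observations. We treat smooth kernels and kernels with jumps, of any degree, and show by examples that the rates cannot be improved. We first recall the notion of dependence.

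**Definition 1.1** (Esary et al. (1967)). A family of real random variables is *associated* if $\operatorname{Cov}(f(Z),g(Z))\ge0$ for every finite vector $Z$ of its members and all bounded coordinatewise nondecreasing Borel functions $f,g$.

Association is preserved by nondecreasing maps, by unions of independent families, and by limits in law. Throughout, $\{X_t,\ t\in\mathbb Z\}$ is strictly stationary and associated, with marginal law $F$ and $EX_0^2<\infty$. We write $c_j=\operatorname{Cov}(X_0,X_j)$.

Newman (1980) proved that the sample mean is asymptotically normal when $\sum c_j<\infty$. The conditions available for general U-statistics are much stronger. Dewan and Prakasa Rao (2001) used orthogonal expansions of the kernel, and later treated differentiable kernels (2002) and the signed rank statistic (2005). For bounded observations and non-degenerate kernels, Garg and Dewan proved asymptotic normality under $\sum c_j^\gamma<\infty$ in three settings:

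- $\gamma=1/3$, for kernels with a bounded mixed derivative (Garg and Dewan (2014), the starting point of this work);
- $\gamma<1/6$, for kernels of bounded Hardy–Krause variation and a bounded marginal density (Garg and Dewan (2015));
- $\gamma=1/21$, for bounded kernels of degree two, given smooth joint densities and a condition on the first projection (Garg and Dewan (2018)).

Beutner and Zähle (2012, 2014) treat kernels of degree two, including degenerate ones, through the empirical process. For associated data this rests on the theorem of Shao and Yu (1996), which requires $c_j=O(j^{-a})$ with $a>(3+\sqrt{33})/2$. Louhichi (2000) obtained $a>4$ for the unweighted process. Statistics of Cramér–von Mises type can also be handled by the Hilbert space methods of Oliveira and Suquet (1995) and Morel and Suquet (2002).

We prove two main results.

**Smooth kernels.** Let $c_j=O(j^{-a})$ with $a>1$, and let the kernel be bounded, of any degree, and of Hölder–Zygmund smoothness $s$. If $as>r$, the first $r$ terms of Hoeffding's decomposition converge jointly, at the classical rates, to Gaussian polynomials, and the remainder is $o_P(n^{-r/2})$ (Theorem 3.3). If $as\le r$, even tightness can fail (Theorem 4.1). For kernels with bounded mixed derivatives, every $a>1$ suffices at every rank. For bounded observations and $s>r$, Newman's condition $\sum c_j<\infty$ suffices.

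**Kernels with jumps.** Let $F$ have a bounded density. For a class containing the Wilcoxon, Deshpande and Hollander–Proschan kernels, the mean absolute error of Hoeffding's linear approximation is at most
$$C\Big(\frac1n\sum_{j=0}^{n-1}\sqrt{c_j}\Big)^{2/3}$$
(Theorem 3.7). This gives asymptotic normality when $c_j=o(j^{-3/2})$. There is a sequence with uniform marginals and $c_j=O(j^{-3/2})$ for which the Wilcoxon statistic violates the central limit theorem (Theorem 4.2). In particular, Newman's condition does not justify the signed rank test.

Section 2 collects definitions and known results. The limit theorems are proved in section 3, and their optimality in section 4. Section 5 contains applications.

## 2 Preliminaries

The letters $C$ and $c$ denote positive constants that may change from line to line. We write $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell^1$ and $\ell^\infty$ norms of vectors and arrays, and $\|Z\|_p=(E|Z|^p)^{1/p}$ for $p>0$.

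**Definition 2.1** (see Lee (1990)). For a symmetric kernel $h:\mathbb R^k\to\mathbb R$, let
$$U_n=U_n(h)=\binom nk^{-1}\sum_{1\le t_1<\dots<t_k\le n}h(X_{t_1},\dots,X_{t_k}),\qquad \theta=\int h\,dF^k,$$
$$h^{(m)}(x_1,\dots,x_m)=\int h\;d\big[(\delta_{x_1}-F)\otimes\dots\otimes(\delta_{x_m}-F)\otimes F^{k-m}\big].\tag{2.1}$$
With $H_n^{(m)}=U_n(h^{(m)})$, *Hoeffding's decomposition* is
$$U_n=\theta+\sum_{m=1}^k\binom kmH_n^{(m)}.$$
The kernel has *rank at least $r$* if $h^{(m)}=0$ on $(\operatorname{supp}F)^m$ for $1\le m<r$. We put
$$\sigma_U^2=\sum_{j\in\mathbb Z}\operatorname{Cov}\big(h^{(1)}(X_0),h^{(1)}(X_j)\big).$$

Following Newman (1984), write $f\ll\tilde f$ if $\tilde f+f$ and $\tilde f-f$ are coordinatewise nondecreasing.

**Lemma 2.2** (Newman (1984)). If $Z$ is an associated vector, $f\ll\tilde f$ and $g\ll\tilde g$, and the four functions are square integrable, then
$$|\operatorname{Cov}(f(Z),g(Z))|\le\operatorname{Cov}(\tilde f(Z),\tilde g(Z)).$$

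**Lemma 2.3** (Newman (1984), with the Cramér–Wold device). Let $\sum c_j<\infty$. Let $G$ be the centred Gaussian process indexed by Lipschitz functions with covariance
$$\Gamma(f,g)=\sum_{j\in\mathbb Z}\operatorname{Cov}(f(X_0),g(X_j)).$$
Then $n^{-1/2}\sum_{t=1}^n(f(X_t)-Ef(X_0))\xrightarrow{\mathcal L}G(f)$, jointly for finitely many $f$.

**Lemma 2.4.** Let $\Psi:\mathbb R\to\mathbb R^N$ satisfy $|\Psi(x)-\Psi(y)|_1\le L|x-y|$. Let each of $g_1,\dots,g_N:\mathbb R^n\to\mathbb R$ be $\lambda_u$-Lipschitz in its $u$th argument. Then
$$\sum_{z=1}^N|\operatorname{Cov}(\Psi_z(X_t),g_z(X_1,\dots,X_n))|\le L\sum_{u=1}^n\lambda_uc_{t-u}.$$

*Proof.* Put $\tilde\Psi_z(x)=\int_0^x|\Psi_z'|$. Then $\Psi_z\ll\tilde\Psi_z$, $g_z\ll\sum_u\lambda_ux_u$ and $\sum_z\tilde\Psi_z\ll Lx$. Apply Lemma 2.2 to each term, sum over $z$, and apply it again. ∎

We next define the classes of kernels.

**Definition 2.5.** Let $g:\mathbb R^k\to\mathbb R$ be bounded, continuous and symmetric.

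- $g\in\mathcal S_s$, for $s>0$, if for all $x_2,\dots,x_k$ and every interval $I$ with $|I|\le1$, the function $g(\cdot,x_2,\dots,x_k)$ is uniformly within $C|I|^s$ on $I$ of a polynomial of degree at most $\lfloor s\rfloor$.
- $g\in\mathcal M_r$, for $1\le r\le k$, if $|\Delta^1_{u_1}\cdots\Delta^m_{u_m}g|\le C|u_1\cdots u_m|$ for all $m\le r$. Here $\Delta^i_u$ is the difference with step $u$ in the $i$th variable.

Thus $\mathcal S_s$ asks for Hölder–Zygmund smoothness $s$ in each variable separately, and it contains the symmetric functions of bounded $C^s$ norm. A kernel with bounded continuous derivatives $\partial_1\cdots\partial_mg$, $m\le r$, belongs to $\mathcal M_r$.

**Definition 2.6.** Let $h$ be a bounded symmetric Borel kernel of degree $k\ge2$. Let $\omega_\epsilon(x)$ be its oscillation on the cube $x+(-\epsilon,\epsilon)^k$. We call $h$ *transversal*, with constant $L$, if
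$$\int_{\mathbb R^{k-1}}\omega_\epsilon(x_1,\dots,x_k)\,f_3(x_3)\cdots f_k(x_k)\,dx_2\cdots dx_k\le L\epsilon\tag{2.2}$$
for all $\epsilon>0$, all $x_1$, and all functions $0\le f_i\le1$ with $\int f_i\le1$.

**Remark 2.7.** This is a version, uniform in $x_1$, of the variation condition of Denker and Keller (1986). If $\psi$ has total variation $V$, its oscillation on $(y-\delta,y+\delta)$ has integral over $y$ at most $2\delta V$. Hence the symmetrization of $\psi(a_1x_1+\dots+a_kx_k)$ is transversal whenever all $a_i\ne0$. Examples are $1\{x+y>0\}$, $1\{|x-y|\le t\}$, $1\{x>by\}$ with $b\neq0$, and $1\{x>y+z\}$.

## 3 Asymptotic distribution of U-statistics

### 3.1 Smooth kernels

The main result of this subsection is Theorem 3.3. Its proof avoids the variance of a degenerate statistic of degree $r$, which involves $2r$ observations at a time. The following lemma bounds a moment of order $2/r$ instead, and needs only covariances. For $r=1$ and independent data it is Nemirovski's inequality (see Dümbgen et al. (2010)), from whose proof we take the idea of replacing a maximum by a smooth power sum.

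**Lemma 3.1.** Let $0<\gamma\le1$ and $K=\sum_{j\in\mathbb Z}c_j^\gamma<\infty$. For $i=1,\dots,r$, let $\Psi_i:\mathbb R\to\mathbb R^N$ satisfy
$$E\Psi_i(X_0)=0,\qquad E|\Psi_i(X_0)|_1^2\le\sigma_i^2,\qquad|\Psi_i(x)-\Psi_i(y)|_1\le L_i|x-y|,\qquad\sigma_i^{1-\gamma}L_i^\gamma\le1.$$
Put $Y_i=n^{-1/2}\sum_{t=1}^n\Psi_i(X_t)$. If $\mathcal A$ is a nonempty finite set of $r$-linear forms on $\mathbb R^N$ with coefficients in $[-1,1]$, then
$$E\max_{A\in\mathcal A}|A[Y_1,\dots,Y_r]|^{2/r}\le C_rK\log(2N|\mathcal A|).$$

*Proof.* Regard the forms as polynomials in $y=(y_1,\dots,y_r)\in\mathbb R^{rN}$. Let $\mathcal P$ consist of the $rN$ coordinate functions and all nonzero partial derivatives of orders $0,\dots,r-1$ of members of $\mathcal A$. Each $P\in\mathcal P$ is homogeneous of some degree $d=d(P)\in\{1,\dots,r\}$, and $|\mathcal P|\le rN+|\mathcal A|(N+1)^r$. Let $q$ be the least multiple of $4\cdot r!$ exceeding $\log|\mathcal P|$. Define
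$$W=\sum_{P\in\mathcal P}P^{q/d(P)},\qquad R=W^{1/q},\qquad\Phi=R^2.$$
The function $\Phi$ is homogeneous of degree two, is positive and smooth away from the origin, and dominates $\max_A|A|^{2/r}$.

A partial derivative of $P$ of order $j\le d$ is bounded by $R^{d-j}$, because it is zero, a member of $\mathcal P$, or a constant in $[-1,1]$. Put $u_P=|P|^{1/d}/R$. Then $\sum u_P^q=1$, so Hölder's inequality gives $\sum u_P^{q-2r}\le|\mathcal P|^{2r/q}\le e^{2r}$. For any first order partial derivatives $\partial,\partial'$,
$$|\partial W|\le qR^{q-1}\sum_Pu_P^{q-d}\le C_rqR^{q-1},\qquad|\partial\partial'W|\le2q^2R^{q-2}\sum_Pu_P^{q-2d}\le C_rq^2R^{q-2}.$$
Since
$$\partial\partial'\Phi=\tfrac2qR^{2-q}\,\partial\partial'W+\tfrac2q\big(\tfrac2q-1\big)R^{2-2q}\,\partial W\,\partial'W,$$
we get $|\partial\partial'\Phi|\le C_rq$. The gradient is continuous at the origin, so
$$|\nabla\Phi(y)-\nabla\Phi(y')|_\infty\le C_rq\,|y-y'|_1\quad\text{for all }y,y'.\tag{3.1}$$

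Let $\nabla_i$ be the gradient in $y_i$. Euler's identity gives
$$2E\Phi(Y)=n^{-1/2}\sum_{i=1}^r\sum_{t=1}^nE\langle\Psi_i(X_t),\nabla_i\Phi(Y)\rangle.\tag{3.2}$$
Fix $i$ and $t$. Call a pair $(i',u)$ *near* if $\sigma_i\sigma_{i'}\le L_iL_{i'}c_{t-u}$, and *far* otherwise. Obtain $Y'$ from $Y$ by deleting the summand $\Psi_{i'}(X_u)$ for every near pair. By (3.1) and the Cauchy–Schwarz inequality,
$$E|\langle\Psi_i(X_t),\nabla_i\Phi(Y)-\nabla_i\Phi(Y')\rangle|\le C_rqn^{-1/2}\sum_{\rm near}\sigma_i\sigma_{i'}.$$
By (3.1) and Lemma 2.4,
$$|E\langle\Psi_i(X_t),\nabla_i\Phi(Y')\rangle|\le C_rqn^{-1/2}\sum_{\rm far}L_iL_{i'}c_{t-u}.$$
Each pair thus contributes $\min(\sigma_i\sigma_{i'},L_iL_{i'}c_{t-u})\le c_{t-u}^\gamma$. Substitution in (3.2) gives $E\Phi(Y)\le C_rqK$. ∎

Call a kernel *elementary* if it has the form
$$f(x)=A[\Psi_1(x_1),\dots,\Psi_k(x_k)],$$
where $A$ is $k$-linear and the maps $\Psi_i:\mathbb R\to\mathbb R^N$ are bounded and Lipschitz. It need not be symmetric. Define $f^{(m)}$ by (2.1), and put
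$$T_{n,m}(f)=n^{-m}\sum_{\substack{1\le t_1,\dots,t_m\le n\\\text{distinct}}}f^{(m)}(X_{t_1},\dots,X_{t_m}).$$
For a product of scalar functions, set
$$J_m(f_1\otimes\dots\otimes f_k)=\prod_{i>m}Ef_i(X_0)\;\sum_\pi\prod_{\{i\}\in\pi}G(f_i)\prod_{\{i,i'\}\in\pi}\big(-\operatorname{Cov}(f_i(X_0),f_{i'}(X_0))\big),\tag{3.3}$$
where $\pi$ runs over the partitions of $\{1,\dots,m\}$ into singletons and pairs. Extend $J_m$ linearly to elementary kernels.

**Lemma 3.2.** Let $0<\gamma\le1$ and $K=\sum_{j\in\mathbb Z}c_j^\gamma<\infty$.

(a) $n^{m/2}T_{n,m}(f)\xrightarrow{\mathcal L}J_m(f)$, jointly for $m\le k$ and finitely many elementary $f$.

(b) Let $\sigma_i,L_i>0$ be such that $E|\Psi_i(X_0)|_1^2\le\sigma_i^2$ and $\Psi_i$ is $L_i$-Lipschitz for $|\cdot|_1$. For $m'\le m$, with $C$ depending only on $k$ and $K$,
$$\|n^{m'/2}T_{n,m}(f)\|_{1/k}\le C|A|_\infty(\log2N)^{k/2}\prod_{i\le m'}(\sigma_i+\sigma_i^{1-\gamma}L_i^\gamma)\prod_{i>m'}\sigma_i.$$

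*Proof.* Put $\bar\Psi_i=\Psi_i-E\Psi_i(X_0)$ and $S_B=n^{-|B|}\sum_{t=1}^n\bigotimes_{i\in B}\bar\Psi_i(X_t)$. Möbius inversion over all partitions $\pi$ of $\{1,\dots,m\}$ gives
$$T_{n,m}(f)=\sum_\pi\Big(\prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!\Big)\,A\Big[\bigotimes_{B\in\pi}S_B\otimes\bigotimes_{i>m}E\Psi_i(X_0)\Big],\tag{3.4}$$
with each tensor factor placed in its own slots.

(a) By Lemma 2.3, $n^{1/2}S_{\{i\}}\to G(\Psi_i)$ jointly in law. For $|B|=2$, the entries of $nS_B$ are averages of bounded Lipschitz functions, so they converge in probability to their means. For $|B|\ge3$, boundedness gives $n^{|B|/2}S_B\to0$. Now (3.4) yields (3.3).

(b) Put $\hat\sigma_i^2=n^{-1}\sum_t|\bar\Psi_i(X_t)|_1^2$, so that $\|\hat\sigma_i\|_2\le2\sigma_i$. Then
$$|S_{\{i\}}|_1\le\hat\sigma_i,\qquad|S_B|_1\le\prod_{i\in B}n^{-1/2}\hat\sigma_i\quad(|B|\ge2).$$
Fix $\pi$, and let $I=\{i\le m':\{i\}\in\pi\}$. Let $\mathcal A$ be the set of at most $N^k$ forms obtained from $A$ by fixing the indices in the slots outside $I$. The corresponding term of (3.4), multiplied by $n^{m'/2}$, is bounded in absolute value by
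$$C\max_{A'\in\mathcal A}\big|A'[(n^{1/2}S_{\{i\}})_{i\in I}]\big|\prod_{i\le m,\ i\notin I}\hat\sigma_i\prod_{i>m}\sigma_i.$$
If $I$ is empty, the maximum is $|A|_\infty$. Otherwise Lemma 3.1, after rescaling, bounds its $\|\cdot\|_{2/|I|}$ by
$$C|A|_\infty(\log2N)^{|I|/2}\prod_{i\in I}\sigma_i^{1-\gamma}L_i^\gamma.$$
Hölder's inequality gives the required bound for this term in $\|\cdot\|_{2/m}$, hence in $\|\cdot\|_{1/k}$. Sum over $\pi$, using the subadditivity of $E|\cdot|^{1/k}$. ∎

Write $\langle x\rangle=(1+x^2)^{1/2}$. The weight in the next theorem allows kernels of polynomial growth. Bounded kernels correspond to $b=0$.

**Theorem 3.3.** Let $1\le r\le k$, $0<\gamma\le1$ and $\sum c_j^\gamma<\infty$. Let $h(x)=g(x)\prod_i\langle x_i\rangle^b$ with $b\ge0$. Assume the following.

(i) Either $g\in\mathcal S_s$ with $s>r\gamma$, or $g\in\mathcal M_r$ and $\gamma<1$.

(ii) Either $X_0$ is bounded, or $E|X_0|^p<\infty$ for some $p$ with $p(1-\gamma)>2b$.

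Then
$$\big(n^{m/2}H_n^{(m)}\big)_{m\le r}\xrightarrow{\mathcal L}(J_m)_{m\le r},\qquad n^{r/2}H_n^{(m)}\xrightarrow{p}0\quad(m>r).$$
Here $J_m=\sum_\lambda J_m(h_\lambda)$, where $h=\sum_\lambda h_\lambda$ is the expansion (3.6) below, and the series converges absolutely almost surely. In particular, if $h$ has rank at least $r$, then
$$n^{r/2}(U_n-\theta)\xrightarrow{\mathcal L}\binom krJ_r.$$
The law of $J_1$ is $N(0,\sigma_U^2)$. If $r\ge2$, then
$$J_2\overset{\mathcal L}=2\sum_{j\ge1}Eh^{(2)}(X_0,X_j)+\sum_{i\ge1}\beta_i(Z_i^2-1),$$
with $Z_i$ independent standard normal and $\sum\beta_i^2<\infty$.

*Proof.* In the first case of (i), put $\alpha=s/r$ and $d=\max(1,\lfloor s\rfloor)$. In the second, put $\alpha=d=1$. In both cases $\alpha>\gamma$.

*Step 1: decomposition by scale.* Let $P_\ell$ be Lagrange interpolation of degree $d$, at equally spaced nodes including the endpoints, on each dyadic interval of length $2^{-\ell}$. Thus
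$$P_\ell f=\sum_{z\in d^{-1}2^{-\ell}\mathbb Z}f(z)\phi_{\ell,z}.$$
The function $\phi_{\ell,z}$ is bounded by $C$, is $C2^\ell$-Lipschitz, and vanishes outside $[z-2^{-\ell},z+2^{-\ell}]$.

Put $D_0=P_0$ and $D_\ell=P_\ell-P_{\ell-1}$. For $\boldsymbol\ell\in\mathbb N_0^k$, let $g_{\boldsymbol\ell}=(D_{\ell_1}\otimes\dots\otimes D_{\ell_k})g$, and let $[\boldsymbol\ell]$ be the sum of the $r$ largest $\ell_i$. Then
$$g_{\boldsymbol\ell}(x)=\sum_zg_{\boldsymbol\ell}(z)\prod_i\phi_{\ell_i,z_i}(x_i),\qquad\sup|g_{\boldsymbol\ell}|\le C2^{-\alpha[\boldsymbol\ell]}.\tag{3.5}$$
The identity holds because $P_\ell D_\ell=D_\ell$. For the estimate, note that the $D_\ell$ are uniformly bounded in the supremum norm.

- If $g\in\mathcal S_s$, polynomial reproduction gives the bound $C2^{-s\max\ell_i}$, and $s\max\ell_i\ge\alpha[\boldsymbol\ell]$.
- If $g\in\mathcal M_r$, use that for $\ell\ge1$ the value $D_\ell f(x)$ is a combination, with bounded coefficients, of two differences of $f$ with step $2^{-\ell}$. Apply this in those of the $r$ coordinates with largest $\ell_i$ for which $\ell_i\ge1$.

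Since $P_\ell^{\otimes k}g\to g$ pointwise, $g=\sum g_{\boldsymbol\ell}$.

*Step 2: decomposition by location.* Divide the nodes into shells: $|z|<4$ for $v=0$, and $2^{v+1}\le|z|<2^{v+2}$ for $v\ge1$. Let $\Psi_{\ell,v}(x)$ be the vector of the functions $\langle x\rangle^b\phi_{\ell,z}(x)$ with $z$ in shell $v$. It has at most $C2^{\ell+v}$ entries. By (3.5),
$$h=\sum_{\lambda=(\boldsymbol\ell,\boldsymbol v)}h_\lambda,\qquad h_\lambda(x)=A_\lambda[\Psi_{\ell_1,v_1}(x_1),\dots,\Psi_{\ell_k,v_k}(x_k)],\qquad|A_\lambda|_\infty\le C2^{-\alpha[\boldsymbol\ell]}.\tag{3.6}$$
Also $\sum_\lambda|h_\lambda(x)|\le C\prod\langle x_i\rangle^b$. We may therefore integrate term by term, and
$$\frac{n!}{(n-m)!\,n^m}H_n^{(m)}=\sum_\lambda T_{n,m}(h_\lambda).\tag{3.7}$$

We have $|\Psi_{\ell,v}|_1\le C2^{bv}$, and for $v\ge1$ this vector vanishes when $|x|<2^v$. Under the moment assumption we may thus take $\sigma=C2^{(b-p/2)v}$ and $L=C2^{\ell+bv}$ for $\Psi_{\ell,v}$. With $\eta=p(1-\gamma)/2-b>0$,
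$$\sigma\le C2^{-\eta v},\qquad\sigma^{1-\gamma}L^\gamma\le C2^{\gamma\ell-\eta v}.$$
If $X_0$ is bounded, only finitely many shells contribute, and for these the last two bounds hold with $\eta=1$.

*Step 3: passage to the limit.* Put $\delta_\lambda=2^{-(\alpha-\gamma)[\boldsymbol\ell]-\eta|\boldsymbol v|_1}$. Lemma 3.2(b) with $m'=\min(m,r)$ gives
$$\sup_n\|n^{m'/2}T_{n,m}(h_\lambda)\|_{1/k}\le C(1+|\boldsymbol\ell|_1+|\boldsymbol v|_1)^{k/2}\delta_\lambda.$$
Since $[\boldsymbol\ell]\ge|\boldsymbol\ell|_1/k$,
$$\sum_\lambda\sup_nE|n^{m'/2}T_{n,m}(h_\lambda)|^{1/k}<\infty.$$
So the tails of the series (3.7), multiplied by $n^{m'/2}$, are small in probability uniformly in $n$. For $m\le r$, Lemma 3.2(a) and Fatou's lemma give $\sum_\lambda E|J_m(h_\lambda)|^{1/k}<\infty$. For $m>r$, Lemma 3.2(a) gives $n^{r/2}T_{n,m}(h_\lambda)\to0$ in probability for each $\lambda$. The convergence statements now follow from Theorem 3.2 of Billingsley (1999).

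*Step 4: the first two limits.* Take the weighted geometric mean of the bounds given by the Cauchy–Schwarz inequality and by Lemma 2.4. This gives
$$|\operatorname{Cov}(h_\lambda^{(1)}(X_0),h_{\lambda'}^{(1)}(X_j))|\le C\delta_\lambda\delta_{\lambda'}c_j^\gamma,\qquad|Eh_\lambda^{(2)}(X_0,X_j)|\le C\delta_\lambda c_j^\gamma,$$
the second for $r\ge2$. By the first bound and Fubini's theorem, the centred Gaussian variable $J_1=\sum_\lambda G(h_\lambda^{(1)})$ has variance $\sigma_U^2$.

By (3.3), $J_2(h_\lambda)$ is the constant $\sum_{j\ne0}Eh_\lambda^{(2)}(X_0,X_j)$ plus an element of the second Wiener chaos of $G$. The constants are summable by the second bound. The second chaos is closed under convergence in probability, and its elements have the stated form (Janson (1997), Chapter 6). ∎

**Remark 3.4.** For independent observations, (3.3) is a Wick product and $J_m$ is the classical limit of Rubin and Vitale (1980). A multiscale expansion of the kernel was used by Leucht (2012) for statistics of degree two under a coupling condition.

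### 3.2 Kernels with jumps

In this subsection $F$ has a density $f\le M$. The main result is Theorem 3.7. We first give a deterministic bound for the remainder
$$\mathcal R(\mu)=\int h\,d\mu^k-\theta-k\int h^{(1)}d\mu.$$

**Lemma 3.5.** Let $h$ be transversal. Let $\mathcal D_0$ be a partition of $\mathbb R$ into half-open intervals of length $\epsilon_0\ge1$. Let $\mathcal D_\ell$ be obtained by $\ell$ bisections, and put $\epsilon_\ell=2^{-\ell}\epsilon_0$. For a probability measure $\mu$, put $\nu=\mu-F$ and $\mathcal E_\ell=\sum_{I\in\mathcal D_\ell}\nu(I)^2$. Then, for every $m\ge1$,
$$|\mathcal R(\mu)|\le C\Big(\epsilon_m+\sum_{\ell=1}^m\mathcal E_\ell+\sum_{I\in\mathcal D_0}|\nu(I)|\Big),$$
where $C$ depends only on $k$, $M$, $L$ and $\sup|h|$.

*Proof.* By (2.2), $h^{(1)}$ is Lipschitz. We first replace $\mu$ by a measure with a bounded density, using a Calderón–Zygmund stopping rule.

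Every $I\in\mathcal D_0$ satisfies $|\nu(I)|\le|I|$. Starting from these intervals, bisect an interval of level less than $m$ if both its halves satisfy the same inequality, and otherwise stop. Let $\mathcal J$ be the resulting partition. Each $I\in\mathcal J$ has $|\nu(I)|\le|I|$. Moreover, either $|I|=\epsilon_m$, or $|I|^2\le4\nu(I')^2$ for a half $I'$ of $I$.

Let $u=\nu(I)/|I|$ on each $I\in\mathcal J$, and let $\tilde\mu$ be the signed measure with density $f+u$. Then $|u|\le1$, $\int|u|\le2$, and $\tilde\mu(I)=\mu(I)$ for $I\in\mathcal J$. Let $\tau=(\mu(I)+|\tilde\mu|(I))/|I|$ on $I\in\mathcal J$. Then $\tau\le2M+2$ and $\int\tau\le4$. If $e(x)$ is the length of the interval of $\mathcal J$ containing $x$, the stopping rule gives
$$\int e\,\tau\le C\Big(\epsilon_m+\sum_{\ell=1}^m\mathcal E_\ell\Big).\tag{3.8}$$

The measures $\mu^k$ and $\tilde\mu^k$ give equal mass to each product of $k$ intervals of $\mathcal J$. The oscillation of $h$ on such a box is at most $\omega_{\max_ie(x_i)}(x)$ for every $x$ in the box. By symmetry and (2.2),
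$$\Big|\int h\,d(\mu^k-\tilde\mu^k)\Big|\le k\int\omega_{e(x_1)}(x)\prod_i\tau(x_i)\,dx\le C\int e\,\tau.$$
Likewise $|\int h^{(1)}d(\mu-\tilde\mu)|\le C\int e\,\tau$. In view of (3.8), it remains to bound $\mathcal R(\tilde\mu)$.

Telescoping $\tilde\mu^k-F^k$ twice shows that $\mathcal R(\tilde\mu)$ is a sum of $\binom k2$ terms $B(u,u)$, where
$$B(v,v')=\int h(x)\,v(x_1)v'(x_2)f_3(x_3)\cdots f_k(x_k)\,dx,\qquad f_i\in\{f,f+u\}.$$
Let $\Pi_\ell$ be averaging over the intervals of $\mathcal D_\ell$. Write $u=\Pi_0u+\sum_{\ell=1}^mu_\ell$ with $u_\ell=\Pi_\ell u-\Pi_{\ell-1}u$. Removing $\Pi_0u$ from both arguments changes $B(u,u)$ by at most
$$C\int|\Pi_0u|=C\sum_{I\in\mathcal D_0}|\nu(I)|.$$

The function $u_\ell$ has integral zero on each $I\in\mathcal D_{\ell-1}$, and it vanishes on $I$ unless $I$ was bisected. Hence $\epsilon_\ell\int u_\ell^2\le\mathcal E_\ell$, and
$$|B(u_\ell,u_{\ell'})|\le\iint\Omega(x_1,x_2)|u_\ell(x_1)||u_{\ell'}(x_2)|\,dx_1dx_2,\qquad\Omega=\int\omega_{2\epsilon_\ell}\prod_{i\ge3}|f_i(x_i)|\,dx_i.$$
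By (2.2), the integral of $\Omega$ in either variable is at most $C\epsilon_\ell$. For $\ell\ge\ell'$, Schur's test gives
$$|B(u_\ell,u_{\ell'})|\le C\epsilon_\ell\|u_\ell\|_{L^2}\|u_{\ell'}\|_{L^2}\le C2^{-(\ell-\ell')/2}\sqrt{\mathcal E_\ell\mathcal E_{\ell'}}.$$
Since $B$ is symmetric, the sum over all $\ell,\ell'$ is at most $C\sum_\ell\mathcal E_\ell$. ∎

**Lemma 3.6.** Let $\Lambda_\epsilon(x)=(1-|x|/\epsilon)_+$, and let $X',X''$ be independent with law $F$. For all $j$ and $\epsilon>0$,
$$\Delta_j(\epsilon):=E\Lambda_\epsilon(X_0-X_j)-E\Lambda_\epsilon(X'-X'')\le C_M\sqrt{c_j/\epsilon}.$$

*Proof.* Put
$$Q(t)=E(X'-X''-t)_+-E(X_0-X_j-t)_+=\int\operatorname{Cov}(1\{X_0>x+t\},1\{X_j>x\})\,dx.$$
Association gives $Q\ge0$, and Hoeffding's covariance identity gives $\int Q=c_j$. Since $\epsilon\Lambda_\epsilon(x)=(x+\epsilon)_+-2x_++(x-\epsilon)_+$,
$$\epsilon\Delta_j(\epsilon)=2Q(0)-Q(\epsilon)-Q(-\epsilon)\le2Q(0).$$
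If $c_j=0$, then $Q=0$ by continuity. So assume $c_j>0$.

The density of $X'-X''$ is at most $M$, and $t\mapsto E(X_0-X_j-t)_+$ is convex. Hence $Q(t)-Mt^2/2$ is concave, and
$$2Q(t)\ge Q(0)+Q(2t)-Mt^2\ge Q(0)-Mt^2.$$
Integrating over $|t|\le\delta:=c_j^{1/3}$ gives $Q(0)\le C_M\delta^2$. Thus $\Delta_j(\epsilon)\le C_M\delta^2/\epsilon$, which proves the claim for $\epsilon\ge\delta$. For $\epsilon<\delta$,
$$\Delta_j(\epsilon)\le E\Lambda_\delta(X_0-X_j)\le\Delta_j(\delta)+M\delta\le C_M\delta\le C_M\sqrt{c_j/\epsilon}.\qquad∎$$

**Theorem 3.7.** Let $F$ have a density bounded by $M$, and let $h$ be transversal. For all $n\ge k$,
$$E\big|U_n-\theta-kH_n^{(1)}\big|\le C\Big(\frac1n\sum_{j=0}^{n-1}\sqrt{c_j}\Big)^{2/3},\tag{3.9}$$
where $C$ depends only on $k$, $M$, $L$ and $\sup|h|$. If $c_j=o(j^{-3/2})$, or if $\sum c_j^{2/3}<\infty$, then
$$\sqrt n\,(U_n-\theta)\xrightarrow{\mathcal L}N(0,k^2\sigma_U^2).$$

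*Proof.* Write $b_n=n^{-1}\sum_{j=0}^{n-1}\sqrt{c_j}$ and $\epsilon=b_n^{2/3}$. Apply Lemma 3.5 to the empirical measure $F_n$, with $\epsilon_0=2^m\epsilon$ and $m$ large. Shift the grid by an independent uniform variable on $[0,\epsilon_0)$.

Two points $x,y$ then lie in the same interval of $\mathcal D_\ell$ with probability $\Lambda_{\epsilon_\ell}(x-y)$. By Lemma 3.6,
$$E\mathcal E_\ell=n^{-2}\sum_{s,t=1}^n\Delta_{t-s}(\epsilon_\ell)\le Cb_n\epsilon_\ell^{-1/2}.$$
Let $I_0\in\mathcal D_0$ contain the origin. Since $\nu$ has total mass zero,
$$E\sum_{I\in\mathcal D_0}|\nu(I)|\le2E(F_n+F)(I_0^c)\le4E|X_0|/\epsilon_0.$$
Letting $m\to\infty$ gives
$$E|\mathcal R(F_n)|\le C(\epsilon+b_n\epsilon^{-1/2})\le Cb_n^{2/3}.$$
Also $|U_n-\int h\,dF_n^k|\le C/n\le Cb_n^{2/3}$, because $c_0\ge1/(12M^2)$. This proves (3.9).

Either covariance assumption gives $\sum_{j<n}\sqrt{c_j}=o(n^{1/4})$. For the second one, apply Hölder's inequality to a tail of the series. So the right side of (3.9) is $o(n^{-1/2})$. Lemma 2.3, applied to the Lipschitz function $h^{(1)}$, completes the proof. ∎

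## 4 Optimality of the covariance conditions

By a *$(p,\tau)$-chain* we mean a stationary $\{0,1\}$-valued Markov chain that at each step keeps its value with probability $e^{-1/\tau}$, and otherwise is redrawn from the Bernoulli$(p)$ law. Its correlation at lag $j$ is $e^{-|j|/\tau}$. It is associated, because any finite segment can be generated as a nondecreasing function of independent uniform variables.

### 4.1 Smooth kernels

**Theorem 4.1.** Let $r\ge1$ and $0<s<r$. There are a stationary associated sequence, uniform on $[0,1]$ with $c_j=O(j^{-r/s})$, and a kernel $h\in\mathcal S_s$ of degree $r$ and rank at least $r$, such that $n^{r/2}(U_n-\theta)$ is not tight.

*Proof.* Put $a=r/s$. Take independent $(\tfrac12,4^{\ell/a})$-chains $\beta^\ell$, and set $X_t=\sum_{\ell\ge1}2^{-\ell}\beta_t^\ell$. This sequence is associated and uniform on $[0,1]$, and
$$c_j=\tfrac14\sum_\ell4^{-\ell}\exp(-j4^{-\ell/a})=O(j^{-a}).$$

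Let $f_\ell(x)=\sin(2^\ell\pi x)$. For signs $\zeta=(\zeta_\ell)$, define
$$h_\zeta=\sum_{\ell\ge1}\zeta_\ell2^{-\ell s}f_\ell^{\otimes r}.$$
Each $f_\ell$ has mean zero, so $\theta=0$ and the rank is at least $r$. On an interval $I$, replace the terms with $2^\ell|I|\le1$ by their Taylor polynomials of degree $\lfloor s\rfloor$ in the first variable, and drop the others. The error is $O(|I|^s)$, so $h_\zeta\in\mathcal S_s$.

Put $V_{n,\ell}=2^{-\ell s}n^{r/2}U_n(f_\ell^{\otimes r})$. Since $\operatorname{Var}f_\ell(X_0)=1/2$, Lemma 3.2(a) gives
$$V_{n,\ell}\xrightarrow{\mathcal L}2^{-\ell s}\,\mathrm{He}(G(f_\ell)),$$
where $\mathrm{He}$ is a monic polynomial of degree $r$ not depending on $\ell$. Now $E[f_\ell(X_t)\mid\beta^\ell]=\frac2\pi(1-2\beta_t^\ell)$, and conditioning reduces the variance of partial sums. Therefore
$$\operatorname{Var}G(f_\ell)\ge c\,4^{\ell/a}=c\,2^{2\ell s/r}.$$
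Consequently there is $c_*>0$ such that $\liminf_nP(|V_{n,\ell}|>c_*)>1/2$ for all large $\ell$.

Fix $N$ such levels. For large $n$, with probability at least $1/3$, at least $N/4$ of them have $|V_{n,\ell}|>c_*$. Choose the signs $\zeta_\ell$ independently and uniformly. Given the data, the Paley–Zygmund inequality shows that $(\sum\zeta_\ell V_{n,\ell})^2\ge\frac14\sum V_{n,\ell}^2$ with probability at least $3/16$. Hence
$$E_\zeta\sup_nP\big(n^{r/2}|U_n(h_\zeta)|\ge c_*\sqrt N/4\big)\ge1/16\quad\text{for every }N.$$
If the sequence were tight for every $\zeta$, the left side would tend to zero as $N\to\infty$, by bounded convergence. ∎

Let $a>1$. If $as>r$ and $c_j=O(j^{-a})$, Theorem 3.3 applies to every kernel in $\mathcal S_s$, with $b=0$, $p=2$ and $1/a<\gamma<\min(1,s/r)$. If $as\le r$, the sequence in Theorem 4.1 has $c_j=O(j^{-a})$. So the condition $as>r$ is exact.

### 4.2 The Wilcoxon statistic

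**Theorem 4.2.** Let $h(x,y)=1\{x+y>0\}$. There is a stationary associated sequence, uniform on $[-\frac12,\frac12]$ with $c_j=O(j^{-3/2})$, such that $\sqrt n(U_n-\frac12)$ is tight and all its subsequential limit laws have strictly positive mean.

Here $\theta=1/2$. Thus $o(j^{-3/2})$ cannot be replaced by $O(j^{-3/2})$ in Theorem 3.7.

*Proof.* *Step 1: construction.* For a word $w$ over $\{-1,0,1\}$, call $[w]=\{w,-w\}$ its *class*. For each $\ell\ge1$ and each class of words of length $\ell-1$, take a $(\frac23,9^\ell)$-chain $\beta^{[w]}$. Take also fair bits $\xi_{t,\ell}\in\{0,1\}$. These are the inputs of level $\ell$, and all chains and bits are independent.

Define digits recursively. With $w_{t,\ell}=(d_{t,1},\dots,d_{t,\ell})$, set
$$d_{t,\ell}=\begin{cases}-1&\text{if }\beta_t^{[w_{t,\ell-1}]}=0,\\ \xi_{t,\ell}&\text{otherwise,}\end{cases}\qquad X_t=\sum_{\ell\ge1}3^{-\ell}d_{t,\ell}.$$
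For fixed $t$, the digits are independent and uniform on $\{-1,0,1\}$, so $X_t$ is uniform on $[-\frac12,\frac12]$. If the inputs are raised, the first digit that changes increases. Hence every partial sum of the series for $X_t$ is nondecreasing in the inputs. So the sequence is associated, and it is clearly stationary.

Let $\mathcal F_\ell$ be generated by the inputs of levels at most $\ell$, and put $\rho_\ell(j)=\exp(-|j|9^{-\ell})$. Fix $s\ne t$ and condition on $\mathcal F_{\ell-1}$. If $[w_{s,\ell-1}]\ne[w_{t,\ell-1}]$, the digits $d=d_{s,\ell}$ and $d'=d_{t,\ell}$ are independent. Otherwise their law is a mixture. With weight $1-\rho$, where $\rho=\rho_\ell(t-s)$, they are independent. With weight $\rho$, the pair equals $(-1,-1)$ with probability $1/3$ and each point of $\{0,1\}^2$ with probability $1/6$. So when the classes agree,
$$E\,dd'=\rho/2,\qquad P(d+d'=0)=\tfrac13(1-\rho/2),\qquad E\operatorname{sgn}(d+d')=\rho/6.\tag{4.1}$$

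*Step 2: covariances.* Let $t_1\le\dots\le t_p$ with $p\le4$, and let $\mathbf w$ be a class of words of length $\ell$. We claim that
$$P(w_{t_1,\ell},\dots,w_{t_p,\ell}\in\mathbf w)\le C3^{-p\ell}\prod_{i<p}\kappa_\ell(t_{i+1}-t_i),\qquad\kappa_\ell(g)=1+\frac{3^\ell}{\sqrt{1+g}}.\tag{4.2}$$
There are at most $2^p$ choices of the words. For each choice, the event prescribes at each level $i$ the $p$ digits produced by one fixed chain and the bits. Different levels are independent. Given the earlier digits of level $i$, a prescribed digit after a time gap $g$ has probability at most $(1+2\rho_i(g))/3$. Finally,
$$\prod_{i\le\ell}(1+2\rho_i(g))\le C\kappa_\ell(g),$$
because the factors with $9^i\le g$ have a bounded product and the others are at most $3$. This proves (4.2).

The digits are martingale differences for $(\mathcal F_\ell)$. There are at most $3^\ell$ classes of words of length $\ell$. So (4.1) and (4.2) give, for $j\ge1$,
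$$c_j=\tfrac12\sum_\ell9^{-\ell}\rho_\ell(j)\,P([w_{0,\ell-1}]=[w_{j,\ell-1}])\le C\sum_\ell9^{-\ell}\rho_\ell(j)(3^{-\ell}+j^{-1/2})\le Cj^{-3/2}.$$

*Step 3: the mean.* For $s\ne t$ we have $P(w_{s,\ell}=-w_{t,\ell})\le3^{-\ell}$. Almost surely, no digit sequence is eventually constant. Hence, almost surely, $X_s+X_t$ is nonzero and has the sign of the first nonzero $d_{s,\ell}+d_{t,\ell}$. Therefore
$$W_n:=2n(n-1)(U_n-\tfrac12)=\sum_{\ell\ge1}B_\ell,\qquad B_\ell=\sum_{\substack{1\le s,t\le n\\ s\ne t}}1\{w_{s,\ell-1}=-w_{t,\ell-1}\}\operatorname{sgn}(d_{s,\ell}+d_{t,\ell}).$$
By (4.1), every term has nonnegative mean. For $j\ge1$, keep only the level with $9^{\ell-1}\le j<9^\ell$. This gives
$$E\operatorname{sgn}(X_0+X_j)\ge\frac{\rho_\ell(j)}6\prod_{i<\ell}\frac{1-\rho_i(j)/2}3\ge cj^{-1/2}.$$
Hence $EW_n\ge cn^{3/2}$ for $n\ge2$.

*Step 4: the second moment.* Let $n\ge9$, and let $\ell_n$ be the largest $\ell$ with $9^\ell\le n$. For $1\le\ell\le\ell_n$,
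$$\sum_{g=0}^{n-1}\kappa_\ell(g)\le Cn,\qquad\sum_{g\ge0}\rho_\ell(g)\kappa_\ell(g)\le C9^\ell.$$
Let $\mathbf w$ be a class of words of length $\ell-1$ or $\ell$. Let $\mathcal T_{\mathbf w}$ be the set of times in $\{1,\dots,n\}$ whose word of that length lies in $\mathbf w$. Put
$$N_{\mathbf w}=|\mathcal T_{\mathbf w}|,\qquad M_{\mathbf w}=\sum_{s,t\in\mathcal T_{\mathbf w}}\rho_\ell(t-s).$$
Then
$$EN_{\mathbf w}^4\le C3^{-4\ell}n^4,\qquad EN_{\mathbf w}^2M_{\mathbf w}\le C3^{-2\ell}n^3,\qquad EM_{\mathbf w}^2\le Cn^2.\tag{4.3}$$
To see this, expand each expression as a sum over four times, order them, and apply (4.2) with gaps $g_1,g_2,g_3$. For the second bound, use that the distance between two of the times is at least one of the gaps. For the third, use that in any pairing of the four times the two distances add up to at least $g_1+g_3$.

We now bound three parts of $W_n$. First, $|\sum_{\ell>\ell_n}B_\ell|\le\sum_{\mathbf w}N_{\mathbf w}^2$, summed over classes of length $\ell_n$. By (4.3) and Minkowski's inequality, this has $L^2$ norm at most $C3^{-\ell_n}n^2\le Cn^{3/2}$.

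Next, let $\ell\le\ell_n$, and sum over classes of length $\ell-1$. By (4.1), $0\le E[B_\ell\mid\mathcal F_{\ell-1}]\le\sum_{\mathbf w}M_{\mathbf w}$. This has $L^2$ norm at most $C3^\ell n$.

Finally, given $\mathcal F_{\ell-1}$, the digits of level $\ell$ are associated. The sum $B_\ell$ is $2N_{\mathbf w}$-Lipschitz in $d_{t,\ell}$ for $t\in\mathcal T_{\mathbf w}$. Lemma 2.2, (4.1) and (4.3) give
$$E\operatorname{Var}(B_\ell\mid\mathcal F_{\ell-1})\le4\sum_{\mathbf w}EN_{\mathbf w}^2M_{\mathbf w}\le C3^{-\ell}n^3.$$

Together,
$$\|W_n\|_2\le Cn^{3/2}+C\sum_{\ell\le\ell_n}\big(3^\ell n+3^{-\ell/2}n^{3/2}\big)\le Cn^{3/2}.$$
So $\sqrt n(U_n-\frac12)$ is bounded in $L^2$, hence tight and uniformly integrable. By Step 3, its mean is bounded below by a positive constant. ∎

**Remark 4.3.** Theorems 3.3 and 4.1 do not decide the endpoint $s=r$ under $\sum c_j<\infty$ alone. We also do not claim that the moment condition for unbounded kernels is optimal.

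## 5 Applications

### 5.1 Kernel tests of fit

Let $\kappa\in\mathcal M_2$ be a kernel of degree two, for example $\kappa(x,y)=e^{-(x-y)^2}$. The maximum mean discrepancy statistic for the hypothesis $F=F_0$ is $U_n(h)$, where $h=\kappa^{(2)}$ is computed under $F_0$. Then $h\in\mathcal M_2$, and under the hypothesis it has rank at least two.

By Theorem 3.3, $nU_n\xrightarrow{\mathcal L}J_2$ whenever $c_j=O(j^{-a})$ for some $a>1$. No density and no moment beyond the second are needed.

### 5.2 Signed rank and ageing tests

By Remark 2.7, Theorem 3.7 covers the Wilcoxon statistic and the statistics of Deshpande and of Hollander and Proschan. They are asymptotically normal when $F$ has a bounded density and $c_j=o(j^{-3/2})$.

For the last two, Garg and Dewan (2018) assumed $\sum c_j^{1/21}<\infty$ and $\sum c_j^{1/27}<\infty$, respectively, together with bounded observations and smooth joint densities. Theorem 3.7 needs neither of these extra assumptions, so it applies directly under the exponential null hypothesis.

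### 5.3 The Hodges–Lehmann estimator

Let $\hat\mu_n$ be a median of the numbers $(X_s+X_t)/2$, $1\le s<t\le n$.

**Theorem 5.1.** Let $F$ have a bounded density $f$ symmetric about $\mu$, and let $c_j=o(j^{-3/2})$. Writing $F$ also for the distribution function,
$$\sqrt n(\hat\mu_n-\mu)\xrightarrow{\mathcal L}N\Big(0,\ \Gamma(F,F)\Big/\Big(\int f^2\Big)^2\Big).$$

*Proof.* The kernels $h_y=1\{x_1+x_2\le2y\}$ are transversal with a common constant. Their means $\theta(y)$ satisfy $\theta(\mu)=1/2$ and $\theta'(\mu)=2\int f^2$. Also $h_y^{(1)}(x)=F(2y-x)-\theta(y)$, so $h_\mu^{(1)}=\frac12-F$.

Put $y_n=\mu+z/\sqrt n$. The function $h_{y_n}^{(1)}-h_\mu^{(1)}$ is centred, uniformly Lipschitz, and uniformly $O(n^{-1/2})$. Its partial sum divided by $\sqrt n$ therefore has variance at most $C\sum_j\min(1/n,c_j)$, which tends to zero. By (3.9) and Lemma 2.3,
$$\sqrt n\,\big(U_n(h_{y_n})-\tfrac12\big)\xrightarrow{\mathcal L}2z\int f^2-2G(F).$$
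The limit has a continuous law, because $\Gamma(F,F)\ge1/12$. The result follows from
$$\{U_n(h_{y_n})>\tfrac12\}\subset\{\hat\mu_n\le y_n\}\subset\{U_n(h_{y_n})\ge\tfrac12\}.\qquad∎$$

## References

Beutner, E. and Zähle, H. (2012). Deriving the asymptotic distribution of U- and V-statistics of dependent data using weighted empirical processes. *Bernoulli* 18, 803–822.

Beutner, E. and Zähle, H. (2014). Continuous mapping approach to the asymptotics of U- and V-statistics. *Bernoulli* 20, 846–877.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Denker, M. and Keller, G. (1986). Rigorous statistical procedures for data from dynamical systems. *J. Statist. Phys.* 44, 67–93.

Dewan, I. and Prakasa Rao, B.L.S. (2001). Asymptotic normality for U-statistics of associated random variables. *J. Statist. Plann. Inference* 97, 201–225.

Dewan, I. and Prakasa Rao, B.L.S. (2002). Central limit theorem for U-statistics of associated random variables. *Statist. Probab. Lett.* 57, 9–15. Corrigendum: 106 (2015), 147–148.

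Dewan, I. and Prakasa Rao, B.L.S. (2005). Wilcoxon-signed rank test for associated sequences. *Statist. Probab. Lett.* 71, 131–142.

Dümbgen, L., van de Geer, S., Veraar, M. and Wellner, J. (2010). Nemirovski's inequalities revisited. *Amer. Math. Monthly* 117, 138–160.

Esary, J.D., Proschan, F. and Walkup, D.W. (1967). Association of random variables, with applications. *Ann. Math. Statist.* 38, 1466–1474.

Garg, M. and Dewan, I. (2014). On limiting distribution of U-statistics based on associated random variables. arXiv:1411.3083.

Garg, M. and Dewan, I. (2015). On asymptotic behavior of U-statistics for associated random variables. *Statist. Probab. Lett.* 105, 209–220.

Garg, M. and Dewan, I. (2018). Testing for exponentiality for stationary associated random variables. arXiv:1809.01223.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Lee, A.J. (1990). *U-Statistics: Theory and Practice*. Marcel Dekker.

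Leucht, A. (2012). Degenerate U- and V-statistics under weak dependence: asymptotic theory and bootstrap consistency. *Bernoulli* 18, 552–585.

Louhichi, S. (2000). Weak convergence for empirical processes of associated sequences. *Ann. Inst. H. Poincaré Probab. Statist.* 36, 547–567.

Morel, B. and Suquet, Ch. (2002). Hilbertian invariance principles for the empirical process under association. *Math. Methods Statist.* 11, 203–220.

Newman, C.M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74, 119–128.

Newman, C.M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. In *Inequalities in Statistics and Probability*, IMS Lecture Notes Monogr. Ser. 5, 127–140.

Oliveira, P.E. and Suquet, Ch. (1995). Empirical process under dependence in $L^2[0,1]$. *C. R. Acad. Sci. Paris Sér. I* 321, 939–944.

Rubin, H. and Vitale, R.A. (1980). Asymptotic distribution of symmetric statistics. *Ann. Statist.* 8, 165–170.

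Shao, Q.M. and Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. *Ann. Probab.* 24, 2098–2127.
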